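# Sharp Suboptimality Gaps via Cost Matching for Budgeted Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Budgeted Thompson Sampling (BTS) and its information-relaxation refinements, IRS.FH and IRS.V-Zero, in Bayesian bandits with $K$ arms, costs $c_a$ and budget $B$. For smooth exponential families with conjugate priors, Jeong and Min (2024) state suboptimality gaps of order $\sqrt{KT\log T}$, where $T=B/\min_a c_a$. We add a parameter-free randomization, called cost matching, and prove two stronger bounds for all three policies. The first has leading term $\sqrt{B\sum_a L_a/c_a}$, where $L_a$ bounds the variance of arm $a$. This is the minimax rate for every cost vector. The second is $O(K\log^2T)$ for every fixed prior in the class, and we give a matching finite-budget lower bound for two arms. The unmodified policies obey the same bounds up to factors independent of $B$. Some dependence on the cost ratio is necessary for them: with unequal costs, all three can violate the previously stated bound.

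## 1 Introduction

Thompson Sampling (Thompson, 1933) selects each arm with the posterior probability that it is the best one. In a budgeted multi-armed bandit (MAB), pulls have different prices, and BTS (Xia et al., 2015) applies the same rule to reward-to-cost ratios. Neither rule looks at how much time or budget is left.

Information Relaxation Sampling (IRS), introduced by Min et al. (2019) on the basis of Brown et al. (2010), addresses this by optimizing against a simulated future. Jeong and Min (2024) carried IRS over to budgeted MABs. Their Theorem 2 bounds the distance between each of three policies and its associated performance bound by $O(\sqrt{KT\log T})$. To our knowledge, no better rate is available for IRS.FH or IRS.V-Zero, even with unit costs.

Sharper results exist for other policies or models. With unit costs, Bubeck and Liu (2013) prove $O(\sqrt{KT})$ Bayesian regret for Thompson Sampling, and Saha and Kveton (2023) obtain variance-dependent bounds for Gaussian arms. Lai (1987) identifies the asymptotic order $\log^2T$ for regular priors. Atsidakou et al. (2023) attain this order in finite time for BayesUCB and leave the extension to Thompson Sampling open. Sellke and Valiant (2026) compare Thompson Sampling with the optimal policy under a different criterion, the number of mistakes. With costs, Badanidiyuru et al. (2013) give square-root bounds, up to logarithmic factors, for other algorithms. Xia et al. (2015) give an instance-dependent bound for BTS and leave distribution-free bounds for future work.

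We make three contributions. First, for cost-matched versions of all three policies, we remove the logarithm from the leading term and replace $KT$ by $\sum_aB/c_a$. We bound the regret against the conventional benchmark, which dominates all three suboptimality gaps.

Second, under the same distributional assumptions, we reduce the dependence on the budget from $\sqrt{T\log T}$ to $\log^2T$. The bound is non-asymptotic and needs no bound on the prior density of the mean rewards.

Third, we prove lower bounds for both rates. We also show that Theorem 2 of Jeong and Min (2024) does not hold as stated when costs differ, which is our reason for modifying the policies.

## 2 Problem Formulation and Preliminaries

**Rewards and costs.** There are $K\ge2$ arms and a budget $B\in\mathbb N$. A pull of arm $a$ has a known cost $c_a\in\{1,\dots,B\}$. Given $\theta_a$, the rewards $R_{a,1},R_{a,2},\dots$ are nonnegative and i.i.d., with density $\exp(\theta_ar-\Psi_a(\theta_a))$ relative to a reference measure. We assume
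$$0<\Psi_a''(\theta)\le L_a\qquad\text{for all }\theta\in\mathbb R.$$
If the natural parameter space is open, smoothness already forces it to be $\mathbb R$.

**Bayesian framework.** The parameters are independent, with proper conjugate densities $f_a(\theta)\propto\exp(\xi_a\theta-\nu_a\Psi_a(\theta))$, where $\nu_a>0$. The mean reward and its posterior expectation after $n$ pulls are (Diaconis and Ylvisaker, 1979)
$$\mu_a=\Psi_a'(\theta_a),\qquad \hat\mu_{a,n}=\frac{\xi_a+\sum_{i\le n}R_{a,i}}{\nu_a+n}.$$
Put $\rho_a=\mu_a/c_a$, $a^\star=\arg\max_a\rho_a$ and $\Delta_a=\rho_{a^\star}-\rho_a$. The *outcome* $\omega$ consists of all parameters and all rewards.

**Policy and performance.** Round $t$ begins with remaining budget $B_t>0$ and pull counts $N_a$, and the policy selects an arm $A_t$. Play ends when the budget is exhausted or the selected arm is unaffordable. Let $V(\pi)$ be the expected total reward of $\pi$, and let $V^\star=\sup_\pi V(\pi)$.

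**Performance bound and regret.** Define
$$W^{\rm BTS}=B\,\mathbb E\rho_{a^\star},\qquad \mathrm{Regret}(\pi)=W^{\rm BTS}-V(\pi).$$

**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide universal constants only. We write
$$T_a=\frac B{c_a},\quad T=\frac B{c_{\min}},\quad \chi=\frac{c_{\max}}{c_{\min}},\quad S=\sum_a\frac{L_a}{c_a},\quad \bar\mu=\mathbb E\max_a\mu_a,$$
$$\kappa_a=\sqrt{L_a}\,\big(\nu_a^{1/2}+\nu_a^{-1/2}\big),\qquad \lambda_a=\log\Big(e+\frac{T_a}{1+\nu_a}\Big),\qquad \Lambda=\bar\mu+\sum_a\sqrt{L_a}\,\big(1+\nu_a^{-1/2}\big).$$

## 3 Algorithms

### 3.1 BTS, IRS.FH and IRS.V-Zero

Each policy $\pi^z$ of Jeong and Min (2024) draws an outcome from the posterior and solves an *inner problem* for it. With $b=B_t$, these problems are as follows.

- **BTS** selects the arm maximizing $b\rho_a$.
- **IRS.FH** selects the arm maximizing $b\,\hat\mu_{a,N_a+h_a}/c_a$, where $h_a=(\lfloor b/c_a\rfloor-1)^+$. Our proofs also cover the variant $h_a=\lfloor b/c_a\rfloor$.
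- **IRS.V-Zero** maximizes $\sum_a\sum_{i=0}^{n_a-1}\hat\mu_{a,N_a+i}$ over integers $n_a\ge0$ with $\sum_ac_an_a\le b$. It selects the arm with the largest $n_a$.

If $b<c_{\min}$, nothing more can be earned, and for bookkeeping we let every policy use the BTS rule.

The performance bound $W^z$ is the expected optimal value of the inner problem at the initial state. Theorem 1 of Jeong and Min (2024) states that
$$W^{\rm BTS}\ge W^{\rm IRS.FH}\ge W^{\text{IRS.V-Zero}}\ge V^\star.$$
Hence the *suboptimality gap* $W^z-V(\pi)$ is at most $\mathrm{Regret}(\pi)$.

### 3.2 Cost Matching

An inner problem prescribes how to divide the budget. Selecting two arms equally often, however, gives most of the budget to the more expensive one. Cost matching corrects this.

Let $s_a(\omega)$ be the share of planned spending assigned to arm $a$. For BTS and IRS.FH, it is the indicator of the maximizer. For IRS.V-Zero, it is $c_an_a/\sum_jc_jn_j$. Put $c_{a,t}=\min(c_a,B_t)$.

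> **Algorithm 1: round $t$ of the cost-matched policy $\pi^z_{\rm CM}$**
>
> 1. Draw an outcome $\tilde\omega$ from the posterior and solve the inner problem.
> 2. Nominate arm $a$ with probability $s_a(\tilde\omega)$.
> 3. With probability $\min_jc_{j,t}/c_{a,t}$, select the nominee. Otherwise return to step 1.

The expected number of trials is at most $\chi$. Let $\mathbb E_t$ and $\mathbb P_t$ condition on the history before round $t$, and put $p_a=\mathbb E_ts_a(\omega)$. Then
$$c_{a,t}\,\mathbb P_t(A_t=a)=\gamma_t\,p_a,\qquad\text{where }\gamma_t=\mathbb E_tc_{A_t,t}. \tag{1}$$

With equal costs, step 3 always accepts, so BTS and IRS.FH are unchanged. IRS.V-Zero then takes the first action of its optimal plan after ordering that plan at random.

## 4 Analysis

**Theorem 1 (Suboptimality gap).** *For each $z\in\{\text{BTS},\text{IRS.FH},\text{IRS.V-Zero}\}$,*
$$\mathrm{Regret}(\pi^z_{\rm CM})\lesssim\sqrt{B\sum_a\frac{L_a}{c_a}}+\Lambda\log^3(eK)\log(eT), \tag{2}$$
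$$\mathrm{Regret}(\pi^z_{\rm CM})\lesssim\sum_a\kappa_a\log^2\Big(e+\frac{T_a}{1+\nu_a}\Big)+\bar\mu\log(eT). \tag{3}$$
*The same bounds therefore hold for $W^z-V(\pi^z_{\rm CM})$. They hold for the unmodified policies after multiplication by $\chi$ for BTS and IRS.FH, and by $K\chi^2$ for IRS.V-Zero.*

The proof is in Appendix B. For $L_a=L$ and $\nu_a=\nu$, the earlier bound has order
$$\sqrt{L\log T}\,\big(\sqrt{KT}+K/\sqrt\nu\big).$$
The leading term of (2) is at most $\sqrt{LKT}$. When $c_a=a$, for example, it is $O(\sqrt{LT\log K})$. Bound (3) gives $O(\log^2B)$ on every fixed instance, for the unmodified policies as well.

The term $\bar\mu$ accounts for rounding and can be dropped with unit costs. It cannot be dropped in general: if all costs equal 2 and $B$ is odd, every policy has regret at least $\bar\mu/2$.

We outline the two arguments. For (3), a symmetrization shows that a sampling error matters only when the selected arm is nearly tied with its best competitor. Smoothness alone makes such ties rare enough.

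For (2), the argument of Bubeck and Liu (2013) uses the fact that the best arm is determined by the parameters. The solution of an IRS inner problem also depends on the reward noise, and it changes over time. We compare it with a short list of arms that are determined by the parameters alone.

**Theorem 2 (Lower bounds).**

*(a) Consider two Bernoulli arms with unit costs and $\mathrm{Beta}(\nu/2,\nu/2)$ priors, where $\nu\ge2$. There is a universal $C$ such that, for all $B\ge C\nu$,*
$$W^{\text{IRS.V-Zero}}-V^\star\gtrsim\sqrt\nu\,\log^2(B/\nu).$$

*(b) Fix any $K\ge2$, $(c_a)$ and $(L_a)$. There are two-point exponential families with $\Psi_a''\le L_a$ such that, for every sufficiently large $B$, some prior forces $\mathrm{Regret}(\pi)\gtrsim\sqrt{BS}$ for every policy $\pi$.*

The proof is in Appendix C. In the setting of part (a), all three gaps have exact order $\sqrt\nu\log^2(B/\nu)$, and no policy has a gap of smaller order. Taking $\nu$ proportional to $B$ gives $\sqrt B$.

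The prior in part (b) is not conjugate. Appendix B.3 shows that, for bounded rewards, cost-matched BTS attains the leading term $\sqrt{BS}$ under arbitrary priors. Thus $\sqrt{BS}$ is the minimax rate for each cost vector.

**Theorem 3 (Failure without cost matching).** *There are two-armed instances with $L_1=L_2=1/4$, $\nu_1=\nu_2\ge1$, $c_{\min}=1$ and arbitrarily large $B\ge2c_{\max}$ on which, for all three $z$,*
$$W^z-V(\pi^z)\gtrsim B^{3/4},\qquad\text{whereas}\qquad \mathrm{Regret}(\pi^z_{\rm CM})\lesssim\sqrt B\log B.$$

The proof is in Appendix D. These instances satisfy the hypotheses of Theorem 2 of Jeong and Min (2024), which would give $O(\sqrt{B\log B})$. Their proof applies probability matching at the round in which a given unit of budget is spent. The arm selected in that round is biased toward high costs. Identity (1) removes this bias.

## 5 Conclusion

Once arms are sampled in accordance with planned spending, BTS, IRS.FH and IRS.V-Zero have a minimax leading term and polylogarithmic regret for every fixed conjugate prior.

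We have not optimized the universal constants, and the additive term in (2) matters when $T$ is close to $K$. Within the conjugate class, our lower bound settles the dependence on $B$ and $\nu$ for $\nu\ge2$ and $B\ge C\nu$, but not the dependence on $K$. We also do not establish an ordering among the values of the three policies.

## Appendix A: Preliminary Lemmas

### A.1 A single arm

We drop the arm index. Let $\mathcal M=\Psi'(\mathbb R)$, an open interval containing every $\hat\mu_n$. For $y\in\mathcal M$, let $\theta_y$ be the parameter with mean $y$, and let $v(y)=\Psi''(\theta_y)$. Then $d\theta_y/dy=1/v(y)$. The Kullback–Leibler divergence between the laws with means $z$ and $y$ is
$$d(z,y)=\Psi(\theta_y)-\Psi(\theta_z)-z(\theta_y-\theta_z)=\int_z^y\frac{s-z}{v(s)}\,ds\ge\frac{(y-z)^2}{2L}.$$

Write $k=\nu+n$, and let $\mathbb P_n$ condition on the first $n$ rewards of the arm. Under $\mathbb P_n$, the density of $\theta$ is proportional to $e^{-k\,d(\hat\mu_n,\mu)}$. Define
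$$\mathcal J(z,u)=\{y\in\mathcal M:d(z,y)\le u\},\qquad r(y,u)=16\big(\sqrt{u\,v(y)}+u\sqrt L\big),$$
$$\eta_n=\sup_{i\ge n}|\hat\mu_i-\mu|,\qquad \Xi_n=k\sup_{i\ge n}d(\hat\mu_i,\mu).$$

Part (a) below is a self-concordance property. Liu et al. (2024) obtain a parameter-dependent factor for sub-Gaussian families. Smoothness gives a uniform one.

**Lemma 1.** *For all $u,\beta>0$, the following hold.*

*(a) $|\Psi'''|\le2\sqrt L\,\Psi''$. Equivalently, $v$ is $2\sqrt L$-Lipschitz.*

*(b) The interval $\mathcal J(z,u)$ has length at most $\min\{\sqrt{8Lu},r(y,u)\}$, for each of its points $y$.*

*(c) $\max f\le\sqrt{\nu L}$, $\;\mathbb P_n(\mu\notin\mathcal J(\hat\mu_n,\beta/k))\le e^{-\beta}$, and $\mathbb E_n(\mu-\hat\mu_n)^2\le2L/k$.*

*(d) $\mathbb P(\Xi_n>\beta\mid\theta)\le2e^{-\beta}\max f/f(\theta)$, $\;\mathbb P(\Xi_n>\beta)\le3e^{-\beta/2}$, and $\|\eta_n\|_4\lesssim\sqrt{L/k}$.*

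*Proof.* (a) Given $\theta$, apply Cauchy–Schwarz to the covariance of $R-\mu$ and $(R-\mu)^2$. This gives Pearson's inequality,
$$(\Psi''')^2\le\Psi''\big(\Psi''''+2(\Psi'')^2\big).$$
For $g=\log\Psi''$, it reads $g''\ge-2e^g$. Hence $(g')^2+4e^g$ is nondecreasing wherever $g'>0$.

Suppose $g'(\theta_0)>2\sqrt L$. As long as $g'$ stays positive to the right of $\theta_0$, we have $(g')^2\ge g'(\theta_0)^2-4L>0$. So $g'$ is bounded below by a positive constant on $[\theta_0,\infty)$, contradicting $g\le\log L$. Reflecting $\theta$ excludes $g'<-2\sqrt L$. Finally, $v'(y)=g'(\theta_y)$.

(b) Let $x$ be the length. The integral formula for $d$ gives $x^2\le8u\sup_{\mathcal J}v\le8uL$. By (a), we also have $x^2\le8u(v(y)+2\sqrt L\,x)$, so $x\le r(y,u)$.

(c) If $\theta_0$ is the prior mode, then $f(\theta_0+s)\ge f(\theta_0)e^{-\nu Ls^2/2}$. Integrating gives the first claim.

Next, let $\varphi\ge0$ be convex, with $\varphi(0)=0$ and $\varphi(s_0)=\beta$ for some $s_0>0$. Comparison with the line $\beta s/s_0$ gives
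$$\int_{s_0}^\infty e^{-\varphi}\le\frac{s_0}\beta e^{-\beta},\qquad \int_0^{s_0}e^{-\varphi}\ge\frac{s_0}\beta(1-e^{-\beta}).$$
Applying this on each side of the posterior mode proves the second claim. The third follows from $(\mu-\hat\mu_n)^2\le2L\,d(\hat\mu_n,\mu)$.

(d) Fix $\theta$ and take $z>\mu$ with $k\,d(z,\mu)=\beta$. If no such $z$ exists, an upward deviation of this size is impossible. The process
$$\exp\big\{(\nu+i)\big[\hat\mu_i(\theta_z-\theta)-\Psi(\theta_z)+\Psi(\theta)\big]\big\},\qquad i\ge0,$$
is a martingale with initial value $f(\theta_z)/f(\theta)$. It is at least $e^\beta$ whenever $i\ge n$ and $\hat\mu_i\ge z$. Ville's inequality, together with the same argument below $\mu$, proves the first claim.

By (c), $\max f/f(\theta)\le e^{\beta/2}$ except with probability $e^{-\beta/2}$. This gives the second claim. The third follows from $\eta_n^2\le2L\Xi_n/k$. ∎

For $m\in\mathbb R$ and $x\ge0$, put $\mathrm{clip}_m(x)=x\,\mathbf 1\{|\mu-m|\le4x\}$, which is nondecreasing in $x$. Discarding errors that are small relative to a gap is a familiar device; see Simchowitz and Jamieson (2019).

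**Lemma 2.** *Uniformly in $m$,*
$$\mathbb E\,\mathrm{clip}_m(r(\mu,u))\lesssim u\sqrt{L(1+\nu)},\qquad \mathbb E\,\mathrm{clip}_m(\eta_n)\lesssim\frac{\kappa}{1+\nu+n}.$$

*Proof.* If $v(y)\le2^{20}uL$, then $r(y,u)\lesssim u\sqrt L$. The remaining means that contribute form the set
$$\mathcal G=\{y:v(y)>2^{20}uL,\ |y-m|\le4r(y,u)\}.$$
On $\mathcal G$ we have $r(y,u)\le32\sqrt{uv(y)}$. For $y,y'\in\mathcal G$ with $v(y)\ge v(y')$, it follows that $|y-y'|\le256\sqrt{uv(y)}$. Lemma 1(a) then gives
$$v(y)-v(y')\le512\sqrt{uLv(y)}\le v(y)/2.$$
So, with $\bar v=\sup_{\mathcal G}v$, the set $\mathcal G$ has diameter at most $256\sqrt{u\bar v}$, and $v\ge\bar v/2$ on it. Therefore
$$\int_{\{\theta:\,\Psi'(\theta)\in\mathcal G\}}r(\Psi'(\theta),u)\,d\theta=\int_{\mathcal G}\frac{r(y,u)}{v(y)}\,dy\lesssim u.$$
The first claim follows from $\max f\le\sqrt{\nu L}$.

On $\{j-1<\Xi_n\le j\}$, Lemma 1(b) gives $\eta_n\le r(\mu,j/k)$. Split as above with $u=j/k$. Use the conditional bound of Lemma 1(d) on $\mathcal G$ and the unconditional bound elsewhere. This yields
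$$\mathbb E\,\mathrm{clip}_m(\eta_n)\lesssim\sum_{j\ge1}\frac jk\Big(\sqrt L\,e^{-j/2}+\sqrt{\nu L}\,e^{-j}\Big)\lesssim\frac{\kappa}{k}.$$
This suffices if $k\ge1$. If $k<1$, then $n=0$ and $\mathbb E\eta_0\lesssim\sqrt{L/\nu}\le\kappa$. ∎

### A.2 Accounting for the budget

Let $\tau$ be the last round, including a final unaffordable selection if there is one. Then $\sum_{t\le\tau}c_{A_t,t}=B$, and the event $\{t\le\tau\}$ is known before round $t$.

In each round, let $\alpha$ be an arm drawn from $s(\omega)$ for the *true* outcome $\omega$. Let $(\tilde\omega,\tilde\alpha)$ be an independent copy of $(\omega,\alpha)$ given the history. Quantities computed from $\tilde\omega$ carry a tilde. For a quantity $g_t$ defined in each round, write
$$\langle g\rangle=\mathbb E\sum_{t\le\tau}\gamma_tg_t.$$

**Lemma 3.** *For a cost-matched policy, the following hold.*

*(a) $\mathrm{Regret}\le\langle\Delta_{\tilde\alpha}\rangle+\bar\mu$.*

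*(b) If $G_{a,n}\ge0$ are functions of $\omega$, then $\langle G_{\tilde\alpha,N_{\tilde\alpha}}/c_{\tilde\alpha}\rangle\le\sum_a\sum_{0\le n<T_a}\mathbb EG_{a,n}$.*

*(c) If $G(b)\ge0$ is a function of $\omega$ that is nonincreasing in $b$, then $\langle G(B_t)\rangle\le\int_0^B\mathbb EG(b)\,db$.*

*Proof.* Given the history, both $A_t$ and $\tilde\alpha$ are independent of $\omega$. So (1) gives
$$\langle g(\tilde\alpha)\rangle=\mathbb E\sum_{t\le\tau}c_{A_t,t}\,g_t(A_t)$$
whenever $g_t(a)$ is a function of the history and $\omega$.

For (a), the sum $\sum_tc_{A_t,t}\rho_{A_t}$ exceeds the total mean reward of the completed pulls by at most $\max_a\mu_a$. For (b), each pair $(A_t,N_{A_t})$ occurs at most once, and $N_a<T_a$ while $B_t>0$. For (c), use $c_{A_t,t}G(B_t)\le\int_{B_t-c_{A_t,t}}^{B_t}G$ and sum over $t$. ∎

### A.3 Optimality in the inner problem

Define
$$e_a(y)=\frac{\eta_{a,(\lfloor y/c_a\rfloor-1)^+}}{c_a},\qquad U_a=\sup_{i\ge N_a}\frac{\hat\mu_{a,i}}{c_a}.$$
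The function $e_a$ is nonincreasing and depends only on $\omega$. Since $\hat\mu_{a,i}\to\mu_a$, we have $U_a\ge\rho_a$ almost surely.

**Lemma 4.** *Suppose $b=B_t\ge c_{\min}$. For each inner problem, there are numbers $x_a\ge0$ and $m_a\le U_a$ with $x=\sum_ax_a\in[b/2,b]$ and $s_a=x_a/x$ such that, for every set of arms $\mathcal D$ and every $j\notin\mathcal D$,*
$$\sum_{a\in\mathcal D}x_a(\rho_j-m_a)\le\int_0^{x_{\mathcal D}}e_j+\mu_j,\qquad\text{where }x_{\mathcal D}=\sum_{a\in\mathcal D}x_a. \tag{4}$$
*Moreover,*
$$\sum_ax_a\Delta_a\le\sum_{a\ne a^\star}\int_0^{x_a}e_a+\int_0^{x-x_{a^\star}}e_{a^\star}+\mu_{a^\star}. \tag{5}$$

*Proof.* For BTS, take $x_a=bs_a$ and $m_a=\rho_a$. For IRS.FH, take $x_a=bs_a$ and $m_a=\hat\mu_{a,N_a+h_a}/c_a$. In both cases $|m_a-\rho_a|\le e_a(b)$, and the chosen arm maximizes $m_a$. This gives (4).

For IRS.V-Zero, take $x_a=c_an_a$. Let $m_a$ be the planned reward from arm $a$ divided by $x_a$, with $m_a=\rho_a$ if $x_a=0$. Posterior means are positive, so $b-x<c_{\min}\le x$. Replace all planned pulls in $\mathcal D$ by $n'=\lfloor x_{\mathcal D}/c_j\rfloor$ further pulls of $j$. Optimality gives
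$$\sum_{a\in\mathcal D}x_am_a\ge n'\mu_j-\sum_{i<n'}\eta_{j,i}\ge x_{\mathcal D}\rho_j-\mu_j-\int_0^{x_{\mathcal D}}e_j,$$
which is (4).

In all three cases, $x_a(m_a-\rho_a)\le\int_0^{x_a}e_a$. Add these inequalities for $a\ne a^\star$ to (4) with $j=a^\star$ and $\mathcal D=\{a:a\ne a^\star\}$. This proves (5). ∎

The term $\mu_j$ in (4) and the term $\bar\mu$ in Lemma 3(a) are unnecessary with unit costs.

## Appendix B: Proof of Theorem 1

### B.1 The logarithmic bound (3)

Put $\Gamma_a=|\rho_a-\max_{j\ne a}\rho_j|$. We apply Lemma 2 to arm $a$ with $m=c_a\max_{j\ne a}\rho_j$. This value is independent of arm $a$ under the prior, and $|\mu_a-m|=c_a\Gamma_a$.

**Step 1: symmetrization.** In a given round, define
$$X=\tilde\rho_{\tilde\alpha}-\rho_{\tilde\alpha},\quad X'=\rho_\alpha-\tilde\rho_\alpha,\quad D=\Delta_{\tilde\alpha}+\tilde\Delta_\alpha,\quad D'=\Delta_\alpha+\tilde\Delta_{\tilde\alpha}.$$
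Then $D-D'=X+X'$.

Suppose $D>2D'$. Then $\alpha\ne\tilde\alpha$ and $D\le4\max(X,X')$. Because the two arms differ, $\Gamma_{\tilde\alpha}\le\max(\Delta_{\tilde\alpha},\Delta_\alpha)\le D$. Likewise $\tilde\Gamma_\alpha\le D$. Hence, in all cases,
$$D\le2D'+4X\mathbf 1\{\Gamma_{\tilde\alpha}\le4X\}+4X'\mathbf 1\{\tilde\Gamma_\alpha\le4X'\}.$$
The two copies are exchangeable given the history, so
$$\langle\Delta_{\tilde\alpha}\rangle\le2\langle\Delta_\alpha\rangle+4\big\langle X\mathbf 1\{\Gamma_{\tilde\alpha}\le4X\}\big\rangle. \tag{6}$$

**Step 2: the sampling error.** Let $u_{a,n}=2\lambda_a/(\nu_a+n)$. Call arm $a$ *typical* if both $\mu_a$ and $\tilde\mu_a$ lie in $\mathcal J_a(\hat\mu_{a,N_a},u_{a,N_a})$. If $\tilde\alpha$ is typical, Lemma 1(b) bounds $X\mathbf 1\{\Gamma_{\tilde\alpha}\le4X\}$ by $G_{\tilde\alpha,N_{\tilde\alpha}}/c_{\tilde\alpha}$, where
$$G_{a,n}=\min\big\{\mathrm{clip}_m(r_a(\mu_a,u_{a,n})),\ \sqrt{8L_au_{a,n}}\big\}.$$
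We have $\mathbb EG_{a,n}\lesssim\kappa_a\lambda_a/(1+\nu_a+n)$. This follows from Lemma 2 if $\nu_a+n\ge1$, and from the second entry of the minimum otherwise. By Lemma 3(b), typical arms contribute $\lesssim\sum_a\kappa_a\lambda_a^2$.

For atypical arms, Lemma 1(c) and Cauchy–Schwarz give
$$\mathbb E_t\big[|\tilde\mu_a-\mu_a|\,\mathbf 1\{a\text{ atypical}\}\big]\lesssim\sqrt{L_a/\nu_a}\;e^{-\lambda_a}.$$
Since $\langle1\rangle\le B$ and $T_ae^{-\lambda_a}\le1+\nu_a$, their total contribution is $\lesssim\sum_a\kappa_a$.

**Step 3: the error of the inner problem.** Let $e_a^\circ=e_a\mathbf 1\{\Gamma_a\le4e_a\}$. This function is nonincreasing, and $e_a\le\Gamma_a/4+e_a^\circ$. For $a\ne a^\star$ we have $\Gamma_a=\Delta_a\ge\Gamma_{a^\star}$. When we substitute into (5), the terms containing $\Gamma$ therefore total at most half of the left side. Hence
$$\sum_as_a\Delta_a\le\frac4b\sum_a\int_0^be_a^\circ+\frac{4\max_a\mu_a}{\max(b,c_{\min})}.$$
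This also holds for $b<c_{\min}$, where the left side is zero. The right side is nonincreasing in $b$.

Lemma 2 gives $c_a\mathbb Ee_a^\circ(y)\lesssim\kappa_a/(1+\nu_a+y/c_a)$. By Lemma 3(c),
$$\langle\Delta_\alpha\rangle\lesssim\sum_a\kappa_a\int_0^{T_a/(1+\nu_a)}\frac{\log(1+y)}y\,dy+\bar\mu\log(eT)\lesssim\sum_a\kappa_a\lambda_a^2+\bar\mu\log(eT).$$
Together with (6), Step 2 and Lemma 3(a), this proves (3). ∎

### B.2 The worst-case bound (2)

We use the following estimate repeatedly. If $\|X_y\|_4\lesssim\sqrt{w/y}$, then
$$\int_0^\infty\mathbb E(X_y-u)^+dy\lesssim\int_0^\infty\min\Big\{\sqrt{\frac wy},\frac{w^2}{y^2u^3}\Big\}dy\lesssim\frac wu. \tag{7}$$
The same bound holds for the sum over integers $y\ge1$.

Set
$$\epsilon=\sqrt{S/B},\quad \epsilon_a=c_a\epsilon,\quad \bar n_a=\frac{L_a}{\epsilon_a^2},\quad q_a=\frac{L_a}{c_aS},\quad \ell_a=\log\frac e{\max(q_a,1/K)}.$$
Then $1\le\ell_a\le\log(eK)$ and $\sum_ae^{-\ell_a}\le1$. Also $\sqrt{L_a\bar n_a}=\epsilon_a\bar n_a$ and $\sum_a\epsilon_a\bar n_a=B\epsilon=\sqrt{BS}$.

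We will construct indices $I_{a,n}\ge\hat\mu_{a,n}$ that depend on the first $n$ rewards of arm $a$. Abbreviate $I_a=I_{a,N_a}$ and $\hat\mu_a=\hat\mu_{a,N_a}$. Given the history, $\alpha$ and $\tilde\alpha$ have the same law, and $\tilde\alpha$ is independent of $\omega$. As in Russo and Van Roy (2014), this gives
$$\langle\Delta_{\tilde\alpha}\rangle=\langle\Delta_\alpha\rangle+\Big\langle\frac{I_{\tilde\alpha}-\hat\mu_{\tilde\alpha}}{c_{\tilde\alpha}}\Big\rangle+\Big\langle\frac{\mu_\alpha-I_\alpha}{c_\alpha}\Big\rangle. \tag{8}$$

**Step 1: the first term of (8).** Put $e_a'(y)=e_a(\max(y,2c_a))$ and $H=\max_a\mu_a+2\sum_a\eta_{a,0}$. By Lemma 1(d),
$$\|e_a'(y)\|_4\lesssim\sqrt{\frac{L_a}{c_ay}},\qquad \mathbb EH\lesssim\Lambda.$$
Also, $\int_0^ye_a\le\int_0^ye_a'+2\eta_{a,0}$ for all $y$. So (5) yields
$$\sum_as_a\Delta_a\le\inf_{u>0}\Big\{2u+\frac2b\sum_a\int_0^b(e_a'-u)^+\Big\}+\frac{2H}{\max(b,c_{\min})}.$$
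The right side is nonincreasing in $b$. Taking $u=\sqrt{S/b}$ in (7) shows that the infimum has expectation $\lesssim\sqrt{S/b}$. Lemma 3(c) gives
$$\langle\Delta_\alpha\rangle\lesssim\sqrt{BS}+\Lambda\log(eT). \tag{9}$$

**Step 2: the indices and the second term of (8).** Fix $a$, and drop its subscript except in $\epsilon_a$ and $T_a$. With $k=\nu+n$, define
$$\beta_0=2\log(eT_a),\qquad \beta_n=2\ell+\log_+(\bar n/k)\quad(n\ge1),\qquad Q_n=\sup\mathcal J(\hat\mu_n,\beta_n/k).$$
Call the state of the arm after $n$ pulls *critical* if
$$n\ge1,\qquad k\ge400\ell^3,\qquad \bar n/\ell\le k\le\bar n\ell,\qquad v(\hat\mu_n)\ge L/\ell.$$
Let $\bar R_n$ be the average of the first $n$ rewards, and set
$$\hat I_n=\bar R_n+\epsilon_a+\epsilon_a(\bar n/n)^{3/4},\qquad I_n=\begin{cases}\max(\hat\mu_n,\hat I_n)&\text{in a critical state},\\ Q_n&\text{otherwise.}\end{cases}$$
The index $\hat I_n$ is a variant of the MOSS index (Audibert and Bubeck, 2009), used here in the manner of Bubeck and Liu (2013).

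We claim that, for a large universal $C$,
$$\sum_{n\ge0}\mathbb E(I_n-\hat\mu_n-C\epsilon_a)^+\lesssim\epsilon_a\bar n+\sqrt L\,\ell^2+\sqrt{L\log(eT_a)/\nu}. \tag{10}$$
By Lemma 1(b), the term $n=0$ is covered by the last term on the right. For $n\ge1$, the same lemma gives
$$Q_n-\hat\mu_n\le2\sqrt{L\ell/k}+\sqrt{2L\log_+(\bar n/n)/n}.$$
The last term sums over $n\ge1$ to $\lesssim\sqrt{L\bar n}$. There are four cases.

- If $k>\bar n\ell$, then $2\sqrt{L\ell/k}\le2\epsilon_a$.
- Over $k<\max(\bar n/\ell,400\ell^3)$, the terms $\sqrt{L\ell/k}$ sum to $\lesssim\sqrt{L\bar n}+\sqrt L\,\ell^2$.
- In any other noncritical state, $\beta_n\le3\ell$, $v(\hat\mu_n)<L/\ell$ and $k\ge\ell^2$. Hence $Q_n-\hat\mu_n\le r(\hat\mu_n,3\ell/k)\lesssim\sqrt{L/n}$. By (7), these states contribute $\lesssim L/\epsilon_a=\epsilon_a\bar n$.
- In a critical state, $(I_n-\hat\mu_n-4\epsilon_a)^+$ is at most
$$(|\bar R_n-\mu|-\epsilon_a)^++(\eta_n-\epsilon_a)^++\epsilon_a\big((\bar n/n)^{3/4}-1\big)^+.$$
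Given $\theta$, rewards are sub-Gaussian with variance proxy $L$. So (7) applies to the first two terms, and the third is summed directly. The total is $\lesssim\epsilon_a\bar n$.

This proves (10). By Lemma 3(b) and $\langle1\rangle\le B$, the second term of (8) is
$$\lesssim\sqrt{BS}+\Lambda\log^2(eK)\log(eT). \tag{11}$$

We also need to know how far $\hat I_n$ can fall below $\mu$. For $Z_a=\sup_{n\ge1}(\mu_a-\hat I_{a,n})^+/c_a$, we have
$$\mathbb E[Z_a^2\mid\theta_1,\dots,\theta_K]\lesssim\epsilon^2. \tag{12}$$
To see this, consider a block $2^i\le n<2^{i+1}$ and put $y=\bar n/2^i$. Doob's inequality gives $\mathbb E[\max_n|\bar R_n-\mu|^8\mid\theta]\lesssim\epsilon_a^8y^4$ on the block. Also, $\hat I_n-\bar R_n\gtrsim\epsilon_a\max(1,y^{3/4})$ there. Since $((x-u)^+)^2\le x^8/u^6$, the block contributes $\lesssim\epsilon^2\min(y^4,y^{-1/2})$ to (12). These terms are summable over $i$, uniformly in $\bar n$.

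**Step 3: a comparison in critical states.** In a critical state, for every $y\in[\hat\mu_n,Q_n]$,
$$\mathbb P_n\Big(\sup_{i\ge n}\hat\mu_i\ge y\Big)\lesssim\mathbb P_n(\mu>y)\lesssim\mathbb P_n\big(\mu>y+\epsilon_a/\ell^2\big). \tag{13}$$

To prove this, put $h=\sqrt{L\ell/k}$. Criticality gives $\epsilon_a\le h\le\epsilon_a\ell$ and $Q_n-\hat\mu_n\le\sqrt6\,h$. By Lemma 1(a),
$$v\ge L/\ell-8\sqrt L\,h\ge L/(2\ell)\qquad\text{on }[\hat\mu_n,\hat\mu_n+4h]\cap\mathcal M.$$
Since $\int dy/v(y)$ diverges at the endpoints of $\mathcal M$, this whole interval lies in $\mathcal M$.

*The second inequality.* Put $\zeta=2h/(\ell L)$. The parameter with mean $y+\epsilon_a/\ell^2$ is at most $\theta_y+\zeta$. On $[\theta_y,\theta_y+2\zeta]$, we have $0\le\Psi'(\theta)-\hat\mu_n\le\sqrt6h+2\zeta L\le7h$. So the posterior log-density has slope at most $7kh$ in absolute value there. As $7kh\zeta=14$,
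$$\mathbb P_n(\theta>\theta_y)\le(1+e^{14})\,\mathbb P_n(\theta>\theta_y+\zeta).$$

*The first inequality.* Stop at the first $i\ge n$ with $\hat\mu_i\ge y$. Apart from the null event $\{\mu=y\}$, this time is finite whenever the supremum is at least $y$. It suffices to show that the posterior at this time gives $\{\mu>y\}$ probability $\gtrsim1$.

Raising $\hat\mu_i$ multiplies the posterior density by an increasing function, so we may assume $\hat\mu_i=y$. The density of $\theta-\theta_y$ is then proportional to $e^{-\varphi}$, where $\varphi$ is convex and $\varphi(0)=\varphi'(0)=0$. Put $s_0=((\nu+i)v(y))^{-1/2}$, so that $s_0\le L^{-1/2}$. Lemma 1(a) gives
$$e^{-2}\le s_0^2\varphi''(s)\le e^2\qquad\text{for }|s|\le s_0.$$
Hence $\int_0^\infty e^{-\varphi}\ge s_0e^{-e^2/2}$. Also $\varphi(-s_0)\ge e^{-2}/2$, so convexity gives $\int_{-\infty}^0e^{-\varphi}\le(1+2e^2)s_0$. This proves (13).

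**Step 4: truncating the third term of (8).** Write $Q_a=Q_{a,N_a}$ and define
$$Y_a=(U_a-I_a/c_a)^+\,\mathbf 1\{a\text{ critical},\ c_aU_a\le Q_a\}.$$
Then $Y_a\le\sqrt6\,\epsilon\ell_a$, and
$$\frac{\mu_a-I_a}{c_a}\le\frac{(\mu_a-Q_a)^+}{c_a}+\sqrt6\,\epsilon\ell_a\mathbf 1\{a\text{ critical},\ c_aU_a>Q_a\}+Y_a.$$

By Lemma 1(c) and Cauchy–Schwarz, $\mathbb E_t(\mu_a-Q_a)^+\le\sqrt{2L_a/k}\,e^{-\beta_n/2}$ with $n=N_a$. This is $\lesssim\epsilon_ae^{-\ell_a}$ if $n\ge1$, and $\lesssim\sqrt{L_a/\nu_a}/T_a$ if $n=0$. By (13) with $y=Q_a$ and Lemma 1(c), the indicator has conditional expectation $\lesssim e^{-2\ell_a}$. Summing the first two terms over all arms gives
$$\Big\langle\frac{\mu_\alpha-I_\alpha}{c_\alpha}\Big\rangle\lesssim B\epsilon+\Lambda+\langle Y_\alpha\rangle. \tag{14}$$

**Step 5: comparison with arms determined by the parameters.** Put $\delta_a=\epsilon/\ell_a^2$. For each integer $i\ge0$ such that $\mathcal A_i=\{a:\ell_a\ge2^i\}$ is nonempty, let
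$$M_i=\max_{a\in\mathcal A_i}(\rho_a-\delta_a),$$
and let $a_i$ be the maximizer. It depends only on the parameters. Define the events $F_i=\{U_\alpha<M_i\}$, and let $F_{-1}$ be the sure event. These events decrease with $i$. We prove two estimates:
$$\big\langle Y_\alpha^2\,\mathbf 1\{\alpha\in\mathcal A_i,\ U_\alpha\ge M_i\}\big\rangle\lesssim B\epsilon^2, \tag{15}$$
$$\langle\mathbf 1_{F_i}\rangle\lesssim4^{-i}B+\epsilon^{-1}\Lambda\log^2(eK)\log(eT). \tag{16}$$

*Proof of (15).* Fix a critical arm $a\in\mathcal A_i$, and put $M=\max_{j\in\mathcal A_i\setminus\{a\}}(\rho_j-\delta_j)\le M_i$. Given the history, $M$ is independent of the parameter and rewards of arm $a$.

For $u>0$, let $y=\max(I_a+c_au,c_aM)$. The event $\{Y_a>u,\ U_a\ge M\}$ is empty unless $y\le Q_a$, and it implies $c_aU_a\ge y$. So (13) gives
$$\mathbb P_t(Y_a>u,\ U_a\ge M\mid M)\lesssim\mathbb P_t(\rho_a-I_a/c_a>u,\ \rho_a-\delta_a>M\mid M).$$
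The event on the right implies $Z_a>u$ and $a=a_i$. Integrating against $2u\,du$ and summing over $a$ gives
$$\sum_{a\in\mathcal A_i}\mathbb E_t\big[Y_a^2\mathbf 1\{U_a\ge M_i\}\big]\lesssim\mathbb E_tZ_{a_i}^2.$$
Now $Z_{a_i}$ is a fixed function of $\omega$, and $\mathbb EZ_{a_i}^2\lesssim\epsilon^2$ by (12). Lemma 3(c) proves (15).

*Proof of (16).* Apply (4) with $j=a_i$ and $\mathcal D=\{a:U_a<M_i\}$. We have $j\notin\mathcal D$, and $\rho_j-m_a\ge\delta_j$ for $a\in\mathcal D$. Therefore
$$\sum_{a\in\mathcal D}s_a\le\max_{j\in\mathcal A_i}\frac2{b\delta_j}\int_0^be_j'+\frac{2H\log^2(eK)}{\epsilon\max(b,c_{\min})}.$$
For $b<c_{\min}$ the left side is zero, so the inequality still holds. The right side is nonincreasing in $b$.

The $j$th entry of the maximum has $L^4$ norm $\lesssim\ell_j^2\sqrt{q_jB/b}$. Since $q_j\le e^{1-\ell_j}$ and $\sum_jq_j=1$, the expected maximum is
$$\lesssim\sqrt{B/b}\,\Big(\sum_{j\in\mathcal A_i}q_j^2\ell_j^8\Big)^{1/4}\le\sqrt{B/b}\,\sup_{\ell\ge2^i}\big(e^{1-\ell}\ell^8\big)^{1/4}\lesssim4^{-i}\sqrt{B/b}.$$
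Lemma 3(c) proves (16).

*Combining the estimates.* Let $i'$ be the largest index with $\alpha\in\mathcal A_{i'}$, so that $Y_\alpha\lesssim2^{i'}\epsilon$. Either $F_{i'}$ occurs, or $F_{i-1}\setminus F_i$ occurs for some $i\le i'$. In the second case, use $Y_\alpha\le Y_\alpha^2/(2^i\epsilon)+2^i\epsilon$. In both cases,
$$Y_\alpha\lesssim\sum_i\Big[\frac{Y_\alpha^2}{2^i\epsilon}\mathbf 1\{\alpha\in\mathcal A_i,\ U_\alpha\ge M_i\}+2^i\epsilon\,\mathbf 1_{F_{i-1}}\Big].$$
Only indices with $2^i\le\log(eK)$ appear. By (15), (16) and $\langle1\rangle\le B$,
$$\langle Y_\alpha\rangle\lesssim B\epsilon+\Lambda\log^3(eK)\log(eT).$$
Insert this in (14), and add (9) and (11). Then (8) and Lemma 3(a) prove (2). ∎

### B.3 Unmodified policies and arbitrary priors

**Unmodified policies.** Let $\alpha$ be the arm that the unmodified rule selects for the true outcome, and redefine $\gamma_t=\min(c_{\max},B_t)$. Now $A_t$ and $\tilde\alpha$ have the same conditional law, and $c_{a,t}\le\gamma_t\le\chi c_{a,t}$ for every $a$. So Lemma 3(a) still holds, and parts (b) and (c) hold with an extra factor $\chi$. All the estimates above are linear in $\langle\cdot\rangle$. This proves the claim for BTS and IRS.FH.

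For IRS.V-Zero, the arm with the largest $n_a$ has $s_a\ge1/(K\chi)$. Lemma 4 was used only to bound the nonnegative averages $\sum_as_a\Delta_a$ and $\sum_as_a\mathbf 1\{U_a<M_i\}$. The corresponding quantities for the unmodified rule are at most $K\chi$ times larger. This completes the proof of Theorem 1. ∎

**BTS under an arbitrary prior.** Suppose the rewards of arm $a$ lie in a known interval of length $2\sqrt{L_a}$. Let $I_{a,0}$ be its upper endpoint, and let $I_{a,n}=\hat I_{a,n}$ for $n\ge1$. Since $\alpha=a^\star$,
$$\langle\Delta_{\tilde\alpha}\rangle=\Big\langle\frac{\mu_{a^\star}-I_{a^\star}}{c_{a^\star}}\Big\rangle+\Big\langle\frac{I_{\tilde\alpha}-\mu_{\tilde\alpha}}{c_{\tilde\alpha}}\Big\rangle.$$
Neither (12) nor Lemma 3 uses the form of the prior. Bound the first term by (12) and Lemma 3(c), and the second by (7) and Lemma 3(b). This gives
$$\mathrm{Regret}(\pi^{\rm BTS}_{\rm CM})\lesssim\sqrt{BS}+\sum_a\sqrt{L_a}+\bar\mu.$$

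## Appendix C: Proof of Theorem 2

The following lemma converts lower bounds on regret into lower bounds on all three gaps.

**Lemma 5.** $W^{\rm BTS}-W^{\text{IRS.V-Zero}}\lesssim\bar\mu+\sum_a\kappa_a\lambda_a$.

*Proof.* Pulling $a^\star$ exactly $\lfloor T_{a^\star}\rfloor$ times is feasible in the inner problem. So the difference is at most
$$\bar\mu+\sum_a\sum_{n<\lfloor T_a\rfloor}\mathbb E\big[(\mu_a-\hat\mu_{a,n})\mathbf 1\{a=a^\star\}\big].$$
Given the other parameters, $\{a=a^\star\}$ has the form $\{\theta_a>x\}$ up to a null set. Moreover,
$$\mathbb E[\mu_a-\hat\mu_{a,n}\mid\theta_a]=\frac{\nu_a\mu_a-\xi_a}{\nu_a+n}=-\frac{f_a'(\theta_a)}{(\nu_a+n)f_a(\theta_a)}.$$
Each conditional expectation therefore equals $f_a(x)/(\nu_a+n)$, which is at most $\sqrt{\nu_aL_a}/(\nu_a+n)$. Summing over $n$ and $a$ proves the lemma. ∎

Both parts of the theorem use standard changes of measure (Lattimore and Szepesvári, 2020, Chapters 14–15). The divergence between two laws of the history is the sum over arms of the expected number of pulls times the divergence per pull. We combine this with Pinsker's inequality and the Bretagnolle–Huber inequality $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.

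### C.1 Part (a)

As in Lai (1987), we integrate over nearly tied instances. Put $\sigma=1/(8\sqrt\nu)$. The prior density of each mean is $\gtrsim\sqrt\nu$ on $[\frac12-2\sigma,\frac12+2\sigma]$.

Fix a policy, $|x-\frac12|\le\sigma$ and $0<\delta\le\sigma$. Let $\mathcal R$ be the sum of the regrets under the mean vectors $(x,x-\delta)$ and $(x,x+\delta)$. The divergence per pull of arm 2 is at most $22\delta^2$. So the divergence from the first law of the history to the second is at most $22\delta\mathcal R$.

Apply Bretagnolle–Huber to the event that arm 2 is pulled more than $B/2$ times. This gives $\mathcal R\ge\frac14B\delta\,e^{-22\delta\mathcal R}$. Since $\delta\mathcal R\le e^{\delta\mathcal R}$,
$$\mathcal R\ge\frac{\log(B\delta^2/4)}{23\,\delta}.$$
Integrating over $x$ and $\delta$ yields
$$\mathrm{Regret}\gtrsim\nu\sigma\int_{2/\sqrt B}^\sigma\frac{\log(B\delta^2/4)}\delta\,d\delta\gtrsim\sqrt\nu\,\log^2\frac B{256\nu}.$$
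By Lemma 5, replacing $W^{\rm BTS}$ by $W^{\text{IRS.V-Zero}}$ loses $O(\sqrt\nu\log(B/\nu))$. This proves the claim once $B/\nu$ exceeds a universal constant. ∎

### C.2 Part (b)

Put $w_a=L_a/c_a$, and label the arms so that $w_1$ is smallest. Let $S'=\sum_{a\ge2}w_a\ge S/2$ and $\delta=\frac14\sqrt{S'/B}$. Arm $a$ pays $c_a\rho_0\pm\sqrt{L_a}$, where $\rho_0=\max_j\sqrt{L_j}/c_j$.

Under $P_0$, arm 1 has reward-to-cost ratio $\rho_0+\delta$ and all other arms have ratio $\rho_0$. For $a\ge2$, the law $P_a$ differs from $P_0$ only in that arm $a$ has ratio $\rho_0+2\delta$. For large $B$, the higher reward always has probability in $[\frac12,\frac34]$. The prior gives weight $\frac12$ to $P_0$ and weight $w_a/(2S')$ to $P_a$.

Let $y_a$ be the expected spending on arm $a$ under $P_0$. The regret under $P_0$ is at least $\delta\sum_{a\ge2}y_a$. Also, $\mathrm{KL}(P_0,P_a)\le6\delta^2y_a/w_a$. By Pinsker's inequality, the regret under $P_a$ is at least
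$$\delta\big(B-y_a-2B\delta\sqrt{y_a/w_a}\big).$$
Since $\sum_{a\ge2}\sqrt{w_ay_a}\le\sqrt{S'B}$, averaging gives
$$\mathrm{Regret}\ge\frac{\delta B}2\Big(1-2\delta\sqrt{B/S'}\Big)=\frac{\sqrt{BS'}}{16}.\qquad∎$$

## Appendix D: Proof of Theorem 3

**The instance.** For a large integer $c$, set
$$c_1=1,\qquad c_2=c,\qquad \nu=16c,\qquad B=\nu c,\qquad \sigma=\nu^{-1/2}.$$
Arm 1 pays a Bernoulli reward. Arm 2 pays $(c-1)/2$ plus a Bernoulli reward. The success probabilities have independent $\mathrm{Beta}(\nu/2,\nu/2)$ priors. Both arms are natural exponential families with $L=1/4$ and conjugate priors of strength $\nu$. Every true or estimated reward-to-cost ratio of arm 2 is within $1/(2c)\le\sigma/2$ of $\frac12$.

**Arm 1 remains uncertain.** Fix a round $t\le\nu/2$. Then $B_t\ge B/2$ and $\nu+N_1\le3\nu/2$. The current posterior mean of arm 1 has variance at most $\sigma^2/4$. So, with probability at least $3/4$, it is within $\sigma$ of $\frac12$. Condition on such a history.

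The posterior of $\mu_1$ is then a Beta law with standard deviation of order $\sigma$. After standardization, it converges to a normal law as $c\to\infty$, uniformly over these histories. Hence
$$\mathbb P_t\big(\mu_1\ge\tfrac12+\sigma\big)\gtrsim1,\qquad \mathbb P_t\big(\mu_1\le\tfrac12-28\sigma\big)\gtrsim1.$$
The first inequality gives $\mathbb E_t\Delta_2\gtrsim\sigma$.

**Each unmodified policy often selects arm 2.** Suppose the sampled mean satisfies $\tilde\mu_1\le\frac12-28\sigma$. The running averages of the simulated rewards form a reverse martingale. By Doob's inequality, with probability at least $\frac12$, all averages of $i\ge\nu/8=2c$ simulated rewards are within $2\sigma$ of $\tilde\mu_1$.

Such an average has weight at least $1/13$ in the simulated posterior mean. So every simulated estimate of arm 1 after at least $2c$ further pulls is at most
$$\tfrac12+\sigma-\tfrac{26}{13}\sigma=\tfrac12-\sigma.$$

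On this event, BTS and IRS.FH select arm 2. For IRS.V-Zero, a plan with $n_1\ge3c$ is improved by replacing its last $c$ pulls of arm 1 with one pull of arm 2. So $n_1<3c$. The optimal plan spends all of $B_t$, which gives $n_2\ge8c-3>n_1$. Hence IRS.V-Zero also selects arm 2. In every case, $\mathbb P_t(A_t=2)\gtrsim1$.

**The resulting gap.** The selection is independent of the true parameters given the history. Therefore
$$\mathrm{Regret}(\pi^z)\ge\sum_{t\le\nu/2}c\;\mathbb E\big[\mathbb P_t(A_t=2)\,\mathbb E_t\Delta_2\big]\gtrsim\nu c\sigma\gtrsim B^{3/4}.$$
Here $\bar\mu\lesssim\sqrt B$ and $\kappa_a\lesssim B^{1/4}$. Lemma 5 gives $W^{\rm BTS}-W^z\lesssim\sqrt B$, so $W^z-V(\pi^z)\gtrsim B^{3/4}$ for large $c$. The bound for the cost-matched policies follows from (3). ∎
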